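# The Optimal Confidence Width for Federated Private Running Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated private bandit algorithms keep a differentially private running sum at each of $M$ agents. They widen their confidence bounds by the error that these sums can reach with probability $\delta$. We determine the smallest possible width. For long streams of $n$ rewards per agent, under pure $\epsilon$-differential privacy, it is

$$\Theta\left(\frac{\sqrt{M\log^3 n\cdot\min\{\log(n/\delta),\,M\log n\}}+\log(1/\delta)}{\epsilon}\right).$$

The lower bound covers all interactive protocols. We also show that a typical error of $B$ limits the exponential decay rate of the error tail to $\epsilon-\Theta(\sqrt M\log^2 n/B)$. As an application, we give a master-worker UCB algorithm that updates after every pull and has logarithmic regret.

## I. Introduction

Stores that pool their customers' responses learn faster than stores that work alone. If they must also protect those responses, they can share only noisy statistics. A learning algorithm then has to know how large the noise can be, even on very unlikely events.

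Li, Song and Fragouli [1] study this situation as a federated bandit problem. Each of $M$ agents releases its running reward sums through the hybrid mechanism [2]. After $n$ pulls of an arm, each agent allows for an error of $\epsilon^{-1}\log^{1.5}n\,\log(1/\delta)$ in its sum. Their master-worker algorithm takes $\delta=T^{-4}$ for horizon $T$, and this allowance produces the $\log^{2.25}T$ term in its regret bound.

In this paper we ask what the allowance should be. *How accurately can $M$ private agents track their total reward, if they may fail only with probability $\delta$?* A poor arm is pulled rarely, so $\log(1/\delta)$ can be far larger than $\log n$. Bounds on the expected error therefore do not answer the question.

### A. Related Work

Private running sums were introduced in [2], [3]. Bairaktari, Dahl and Larsen [4] and Harrison and Leeman [5] recently proved that the optimal expected maximum error is $\Theta(\log^2 n/\epsilon)$. The latter also settle the mean squared error. These results concern a single curator. Our Lemma 2 is a variant of the exponential score on a four-ary tree used in [5], and is related to the randomized decoder of [4]. We prove it in a form that controls exponential moments, which lets us combine many agents.

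For a single sum among $M$ parties, $\Omega(\sqrt M)$ lower bounds appear in [6], [7]. Like [7], [8], we use the independence of the inputs given the transcript. We know of no earlier bound for running sums that is tight jointly in $M$, $n$ and $\delta$. Our algorithm applies an exponential weight [9] to tree noise, with a maximum-norm penalty as in [10], [11].

For one agent, batched algorithms attain the optimal order of private regret [12]–[15]. A batched federated algorithm is given in [16]. Hu et al. [14] conjectured that no optimal algorithm can use its whole history in every round, as classical UCB [17] does. Azize et al. [15] showed that old rewards need not be discarded, but they still use batches.

### B. Main Contributions

i) We determine the optimal error up to absolute constants (Theorem 2). It has four regimes in $\delta$. The cost of having no trusted curator, usually a factor $\sqrt M$, can rise to a factor $M$ and then disappears as $\delta$ decreases.

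ii) We determine the trade-off between the typical error and the decay rate of its tail (Theorem 3).

iii) We obtain a master-worker UCB algorithm whose regret is logarithmic in $T$, with $M$ appearing only in a term independent of $T$ (Theorem 5).

The main work lies in the lower bounds of i) and ii).

## II. System Model and Problem Formulation

Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the maximum norm. We take $0<\epsilon\le1$. The symbols $c,C,n_0$ denote positive absolute constants.

### A. Federated Running Sum Framework

Agent $i\in[M]$ receives rewards $r_i(1),\dots,r_i(n)\in[0,1]$. The target is $y(t)=\sum_i\sum_{\tau\le t}r_i(\tau)$.

A *protocol* is a finite exchange of messages among the agents and a central node that holds no rewards. Earlier messages determine who speaks next. The speaker uses the earlier messages, its own rewards and its own coins. Different parties have independent coins. The *transcript* $\Pi$ lists all messages, including estimates $\hat y(1),\dots,\hat y(n)$. Put

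$$\mathrm{err}=\max_{t\le n}|\hat y(t)-y(t)|.$$

A protocol is *$(\alpha,\delta)$-accurate* if $\Pr\{\mathrm{err}>\alpha\}\le\delta$ on every input. The model includes both the master-worker and the decentralized structure of [1]. Our lower bounds hold even if agents see their whole streams in advance.

In the bandit problem there are $K$ arms with i.i.d. rewards in $[0,1]$. All agents face the same means $\mu_j$. Arm 1 is best and $\Delta_j=\mu_1-\mu_j$. Each agent pulls one arm in each of $T$ slots. The regret $\mathrm{Reg}(T)$ is the expected sum of the gaps of all $MT$ pulls.

### B. Differential Privacy

**Definition 1.** A protocol is *$\epsilon$-private* if, for all inputs $r,r'$ that differ in one reward of one agent and all measurable sets $\mathcal S$,

$$\Pr\nolimits_r\{\Pi\in\mathcal S\}\le e^\epsilon\Pr\nolimits_{r'}\{\Pi\in\mathcal S\}.$$

For bandits, the transcript also contains the actions. The input is then the table of all potential rewards, and neighboring tables differ at one agent and one slot.

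As in [1], the adversary sees everything that is transmitted. Throughout, $\delta$ is only a failure probability, and privacy is pure. We write $\alpha^*(M,n,\delta)$ for the infimum of all $\alpha$ for which an $\epsilon$-private $(\alpha,\delta)$-accurate protocol exists.

## III. Optimal Federated Private Running Sums

### A. Reweighted hybrid mechanism

The hybrid mechanism divides time into doubling epochs and adds Laplace noise along a binary tree in each. We spend a fraction $\eta$ of the privacy budget on the tree. The rest is used to suppress unusually large noise. Let $p(\tau)$ be the integer $\tau$ with its lowest nonzero binary digit cleared.

**Algorithm 1** (parameter $0<\eta\le1/4$). Epoch $\ell=0,1,\dots$ covers times $2^\ell,\dots,2^{\ell+1}-1$, indexed by $\tau=1,\dots,2^\ell$. Put

$$b_\ell=\frac{\ell+1}{\eta\epsilon},\qquad a_\tau=5(\ell+1)b_\ell\ \ (\tau<2^\ell),\qquad a_{2^\ell}=2b_\ell .$$

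In each epoch, each agent independently does the following.

1. Set $z_0=0$ and $z_\tau=z_{p(\tau)}+\xi_\tau$, with independent $\xi_\tau\sim\mathrm{Lap}(b_\ell)$.
2. Compute $\Phi(z)=\max_\tau(|z_\tau|-a_\tau)_+$. Keep $z$ with probability $e^{-(1-\eta)\epsilon\Phi(z)}$. Otherwise return to step 1.
3. At position $\tau$, release the last value of the previous epoch (zero if $\ell=0$), plus the first $\tau$ rewards of this epoch, plus $z_\tau$.

The central node adds the $M$ released values to obtain $\hat y(t)$.

The algorithm is online, and an agent need not know $M$, $n$ or $\delta$. Step 2 accepts with probability at least $1/2$.

**Lemma 1 (Error of Algorithm 1).** Let $h=\lfloor\log_2n\rfloor+1$. For all $M,n\ge1$ and $0<\delta<1$, Algorithm 1 is $(\alpha_\eta,\delta)$-accurate, where

$$\alpha_\eta(M,n,\delta)=\frac{\sqrt{32Mh^3\min\{\log(2n/\delta),\,2Mh\}}}{\eta\epsilon}+\frac{\log(1/\delta)}{(1-2\eta)\epsilon}.\tag{1}$$

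The proof is in Appendix B. The first term of (1) never exceeds $8Mh^2/(\eta\epsilon)$.

**Theorem 1 (Privacy of Algorithm 1).** Algorithm 1 is $\epsilon$-private.

*Proof.* Up to a constant, the accepted noise has log-density

$$-b_\ell^{-1}\sum_\tau|z_\tau-z_{p(\tau)}|-(1-\eta)\epsilon\,\Phi(z).$$

Fix the outputs and change the reward at position $s$ of epoch $\ell$. The required noise changes only in that epoch, by a common amount of size at most 1 at all positions $\tau\ge s$. The increment $z_\tau-z_{p(\tau)}$ changes only if the dyadic interval $(p(\tau),\tau]$ contains $s$. There are at most $\ell+1$ such intervals, so the first term changes by at most $\eta\epsilon$. The second changes by at most $(1-\eta)\epsilon$. Integrating out unreleased coordinates preserves the density ratio bound $e^\epsilon$. ∎

**Theorem 2 (Optimal error).** Suppose $n\ge n_0$, $\delta\le1/200$ and $\log(Mn/\delta)\le\epsilon n^{0.9}$. Then

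$$\alpha^*(M,n,\delta)=\Theta\left(\frac{\sqrt{M\log^3n\cdot\min\{\log(n/\delta),\,M\log n\}}+\log(1/\delta)}{\epsilon}\right)$$

with absolute constants. Algorithm 1 with $\eta=1/4$ attains this order for all these parameters at once.

*Proof outline.* Given the transcript, the uncertainty about $y$ is a sum of $M$ independent vectors. Privacy forces each vector to fluctuate on every large set of times. An exponential potential adds these fluctuations one agent at a time, so that any $J$ agents contribute an error of order $\sqrt J\log^2n/\epsilon$. We then divide the agents into $G$ groups. With probability $n^{-O(G)}$, half of the groups err at the same time and in the same direction. The full proof is in Appendix C.

*Remark:* With $L=\log(1/\delta)$, the theorem reads as follows.

| Range of $L$ | Order of $\epsilon\alpha^*$ |
|---|---|
| $L\le\log n$ | $\sqrt M\log^2n$ |
| $\log n\le L\le M\log n$ | $\sqrt{ML}\,\log^{1.5}n$ |
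| $M\log n\le L\le M\log^2n$ | $M\log^2n$ |
| $L\ge M\log^2n$ | $L$ |

The ordinary hybrid mechanism contains Laplace variables of scale $\Theta(\log n/\epsilon)$. Its error is therefore $\Omega(L\log n/\epsilon)$, which is too large by a factor $\log n$ in the last regime.

A trusted curator could run one counter on the pooled stream, with optimal error $\Theta((\log^2n+L)/\epsilon)$. Doing without the curator thus costs a factor of order $\sqrt M$ at constant $\delta$. It costs a factor of order $M$ when $M\le\log n$ and $\delta=n^{-M}$. In the last regime it costs only a constant factor.

The parameter $\eta$ in (1) trades the typical error against the coefficient of $\log(1/\delta)$. Every protocol faces this trade-off.

**Theorem 3 (Typical error and tail rate).** Let $n\ge n_0$.

i) For every $B\ge72\sqrt Mh^2/\epsilon$, some choice of $\eta$ makes Algorithm 1 $(B,1/200)$-accurate with

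$$\Pr\{\mathrm{err}>w+\sqrt MB\}\le\exp\left(-\Big(\epsilon-\frac{36\sqrt Mh^2}{B}\Big)w\right)\quad\text{for all }w\ge0 .$$

ii) Let $M\le n$, $B\ge\sqrt M\log^2n$ and $0\le w\le n^{0.8}$. Every $\epsilon$-private $(B,1/200)$-accurate protocol has an input on which

$$\Pr\{\mathrm{err}\ge w-2B\}\ge\frac1{17}\exp\left(-\Big(\epsilon-\frac{c\sqrt M\log^2n}{B}\Big)w\right).$$

*Proof outline.* Group privacy gives probability about $e^{-\epsilon w}$ for an error caused by changing $w$ rewards. An accurate transcript also distinguishes many locations for these changes, which improves the bound by an exponential factor. The full proof is in Appendix D.

*Remark:* The offsets are negligible for $\epsilon B^2/\log^2n\ll w\le n^{0.8}$. In this range the best tail rate is $\epsilon-\Theta(\sqrt M\log^2n/B)$. By Theorem 2, the subtracted term has the order of the budget needed to reach error $B$ at all. Budget spent on the typical error is thus lost to the tail.

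### B. Master-worker UCB with reweighted counters

**Algorithm 2.** Every agent keeps one copy of Algorithm 1 for each arm, with $\eta=1/4$. In slot $t\le K$, all agents pull arm $t$. In each later slot:

1. The central node announces an arm that maximizes $\hat y_j/(Mn_j)+\omega(n_j)$. Here $n_j$ counts the slots spent on arm $j$, $\hat y_j$ is the sum of its $M$ latest counter values, and
$$\omega(n)=\sqrt{\frac{\log T}{Mn}}+\frac{\alpha_{1/4}(M,n,T^{-2})}{Mn}.$$
2. All agents pull this arm.

After every pull, an agent inserts its reward into the arm's counter and sends the new value to the central node.

**Theorem 4 (Privacy of Algorithm 2).** Algorithm 2 is $\epsilon$-private.

*Proof.* Fix a transcript. It determines the arms, and hence which table entries enter each counter. Its density is the product, over counters, of the marginal densities of the noise values needed to produce it. A neighboring table changes at most one inserted reward in one counter. The density ratio bound in the proof of Theorem 1 applies. ∎

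**Theorem 5 (Regret of Algorithm 2).** For $T\ge K\ge2$,

$$\mathrm{Reg}(T)\le\sum_{j:\Delta_j>0}\left(\frac{36\log T}{\Delta_j}+\frac{24\log T}{\epsilon}+\frac{CM}{\epsilon}\log^2\frac{2}{\epsilon\Delta_j}\right).$$

The proof, in Appendix E, combines Lemma 1 with the usual UCB argument [17].

*Remark:* The bound in [1] is $O(MK\log^{2.25}T)$. Here the terms that grow with $T$ have the optimal single-agent order [12], [13]. Batched algorithms already attain that order, whereas Algorithm 2 uses every past reward in every round. Taking $M=1$ shows that the conjecture of [14] fails asymptotically, that is, for a fixed instance and fixed $\epsilon$ as $T\to\infty$.

## IV. Conclusion

We determined the confidence width that privacy imposes on federated running sums, and the trade-off between typical error and tail decay. One reweighting of the hybrid mechanism attains both. The constants in our lower bounds are very small and $n_0$ is very large. Algorithm 1 also stores a whole epoch of noise. Sharp constants, short streams and approximate privacy are not treated here.

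## Appendix

### A. Useful facts

**Fact 1 (Azuma–Hoeffding).** Let $S$ be a sum of $k$ martingale differences, each lying in an interval of length $d$. Then $\mathbb Ee^{\theta S}\le e^{\theta^2d^2k/8}$ and $\Pr\{S\le-x\}\le e^{-2x^2/(d^2k)}$ for $x\ge0$.

**Fact 2 (Gibbs inequality).** For laws $q,u$ on a finite set and any function $f$, we have $\mathbb E_qf\le\mathrm{KL}(q\|u)+\log\mathbb E_ue^f$.

**Fact 3 (Lévy; [18, Proposition 2.3]).** Let $Z_1,\dots,Z_J$ be independent symmetric vectors with partial sums $W_j$. Both $\Pr\{\max_j\|W_j\|>x\}$ and $\Pr\{\max_j\|Z_j\|>x\}$ are at most $2\Pr\{\|W_J\|>x\}$.

**Fact 4 (Product form of transcripts).** For an $\epsilon$-private protocol on binary inputs, the density of $\Pi$ relative to its law on the zero input has the form $\prod_if_i(\pi,r_i)$. For almost every $\pi$, changing one entry of $r_i$ changes $f_i$ by a factor of at most $e^\epsilon$.

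Fact 4 is the standard rectangle property (see [7], [8]). It follows by applying the chain rule and grouping the messages by speaker. The ratio bound is Definition 1.

### B. Lemmas

**Proof of Lemma 1.** Let $\mathbb P_0,\mathbb E_0$ refer to the noise of step 1 in epoch $\ell$. Each $z_\tau$ is a sum of at most $\ell+1$ Laplace variables, and $z_{2^\ell}$ is a single one. We have

$$\mathbb E_0e^{\theta\xi_\tau}=(1-\theta^2b_\ell^2)^{-1}\le e^{2\theta^2b_\ell^2}\qquad(|\theta|b_\ell\le1/2).$$

Chernoff's bound at $\theta=1/(2b_\ell)$ and a union bound give

$$\mathbb P_0\{\Phi>0\}\le\big(\tfrac83e^{-5/2}\big)^{\ell+1}+e^{-2}\le\tfrac12 .$$

So the accepted noise is symmetric, and its density is at most twice that of $\mathbb P_0$. This yields

$$\mathbb Ee^{\theta z_\tau}\le1+2(\mathbb E_0\cosh\theta z_\tau-1)\le(\mathbb E_0e^{\theta z_\tau})^2.\tag{2}$$

Also, for $w\ge0$,

$$\Pr\{\Phi>w\}\le e^{-(1-\eta)\epsilon w}\,\frac{\mathbb P_0\{\Phi>0\}}{\mathbb P_0\{\Phi=0\}}\le e^{-(1-\eta)\epsilon w}.\tag{3}$$

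Put $b=h/(\eta\epsilon)$. An agent's error at time $t\le n$ is its current $z_\tau$ plus the final noise values of its earlier epochs.

*Case $\log(2n/\delta)\le2Mh$.* Without step 2, an agent's error is a sum of at most $2h$ Laplace variables of scale at most $b$. By (2) and independence,

$$\mathbb Ee^{\theta(\hat y(t)-y(t))}\le e^{8Mhb^2\theta^2}\qquad(|\theta|b\le1/2).$$

Hence $\Pr\{|\hat y(t)-y(t)|>x\}\le2e^{-x^2/(32Mhb^2)}$ for $0\le x\le8Mhb$. Take $x=b\sqrt{32Mh\log(2n/\delta)}$ and sum over $t$.

*Case $\log(2n/\delta)>2Mh$.* The thresholds give $\mathrm{err}\le7Mhb+\sum\Phi$, where the sum has $Mh$ independent terms, one for each agent and epoch. For $\theta=(1-2\eta)\epsilon$, (3) gives $\mathbb Ee^{\theta\Phi}\le1/\eta$. So, with probability at least $1-\delta$,

$$\sum\Phi\le\frac{Mh\log(1/\eta)+\log(1/\delta)}{\theta}\le Mb+\frac{\log(1/\delta)}{\theta}.$$

In this case the first term of (1) equals $8Mhb$, which completes the proof. ∎

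For the lower bounds, let $k$ be the largest integer with $8\cdot16^k\le n^{0.1}$, and put $m=4^k$. Then $k=\Theta(\log n)$, and $k$ exceeds any required constant when $n\ge n_0$. Fix

$$\beta=1/200,\qquad c_1=\beta^8/512,\qquad c_2=c_1/24 .$$

For $z\in\mathbb R^m$ with average $\bar z$, put

$$\Lambda_\lambda(z)=\log\Big(\frac1m\sum_te^{\lambda(z_t-\bar z)}\Big)\ge0 .$$

Call $z$ **flat** if $\Lambda_\lambda(z)\le c_1\lambda^2k^3$ for some $\lambda\in(0,1/k]$. Adding a constant to $z$ does not affect flatness. Let $\chi_s$ be the step vector $\chi_s(t)=\mathbf 1\{t\ge s\}$.

**Lemma 2 (Flat vectors expand).** There are probability vectors $v(z)$ on $[m]$, unchanged when a constant is added to $z$, such that for every $z\in\mathbb R^m$,

$$\sum_{s:\ z-\chi_s\text{ is flat}}v_s(z-\chi_s)\le\frac1{100}.\tag{4}$$

*Proof.* View $[m]$ as the leaves of a complete four-ary tree. An internal node $I$ has children $I_1,\dots,I_4$ from left to right. Let $D_I(z)$ be the average of $z$ on $I_3$ minus its average on $I_1$. Subtracting $\chi_s$ changes $D_I$ by at most 1. The change is $-1$ if $s\in I_2$, and is zero if $s\in I_4$ or $s\notin I$.

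Put $a=\beta^4k\ge4$. Let $\phi(x)$ be $x/a$ clipped to $[-2,2]$, and let $\psi(x)=(1-|x|/a)_+$. Both functions are $1/a$-Lipschitz, and $\phi(x)-\phi(x-1)\ge\psi(x)/a$. Summing over the $k$ internal ancestors of a leaf $s$, define

$$F_s=\sum_{I\ni s}(\mathbf 1_{s\in I_2}-\mathbf 1_{s\in I_4})\phi(D_I),\qquad\Psi_s=\sum_{I\ni s}\psi(D_I),\qquad\Xi_s=\sum_{I\ni s}\mathbf 1_{s\in I_2}\psi(D_I).$$

Let $u$ be the uniform law on the leaves, and set

$$H_s=\beta^3F_s+\beta^5\Psi_s,\qquad\mathcal Z=\mathbb E_ue^{H},\qquad v_s=\frac{e^{H_s}}{m\mathcal Z}.$$

These depend on $z$ only through the $D_I$. Quantities without an argument are evaluated at $z$. Since $|H_s|\le3\beta^3k$,

$$v_s\le e^{6\beta^3k}/m .\tag{5}$$

*Step 1: the effect of subtracting a step.* The rules for $D_I$ give

$$H_s(z-\chi_s)\le H_s-\frac{\Xi_s}{\beta k}+\beta .$$

For any leaf $t$, the score $H_t$ changes by at most $2/(\beta k)$ times the number of common internal ancestors of $s$ and $t$. Jensen's inequality and (5) give

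$$\log\frac{\mathcal Z(z-\chi_s)}{\mathcal Z}\ge-\frac2{\beta k}\sum_{I\ni s}v(I)\ge-\frac2{\beta k}\sum_{d\ge0}\min\{1,e^{6\beta^3k}4^{-d}\}\ge-14\beta^2,$$

because the last sum is at most $6\beta^3k+3\le7\beta^3k$. As $e^{\beta+14\beta^2}\le2$,

$$\sum_sv_s(z-\chi_s)\le2\sum_sv_s\,e^{-\Xi_s/(\beta k)}.\tag{6}$$

*Step 2: flatness gives many small $D_I$.* We may assume that some $z'=z-\chi_{s_0}$ is flat, with parameter $\lambda$, since otherwise the sum in (4) is empty. Put $\theta=\lambda a/16$, so that $c_1\lambda^2k^3=k\theta^2/2$.

Define a law $q$ on the leaves by walking down from the root. At node $I$, choose the children with probabilities $\frac14(1-\theta\sigma,\,1,\,1+\theta\sigma,\,1)$, where $\sigma=\operatorname{sign}D_I(z')$. Each step has $\chi^2$-divergence at most $\theta^2/2$ from uniform. Hence

$$\mathrm{KL}(q\|u)\le k\theta^2/2\le\beta^6k .$$

A step from $I$ raises the average of $z'$ over the current node by $\theta|D_I(z')|/4$ in expectation. By Fact 2,

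$$\frac{\lambda\theta}4\,\mathbb E_q\sum_{I\ni s}|D_I(z')|\le\mathrm{KL}(q\|u)+\Lambda_\lambda(z')\le k\theta^2 .$$

Therefore $\mathbb E_q\sum_{I\ni s}|D_I(z)|\le ka/4+k\le ka/2$. Since $\psi(x)\ge1-|x|/a$, we get $\mathbb E_q\Psi\ge k/2$.

*Step 3: transfer from $q$ to $v$.* Under $u$, both $F$ and $\Xi-\Psi/4$ are sums of martingale differences along the path. These lie in intervals of length 4 and 1, respectively. Fact 1 gives $\mathbb E_ue^{\pm\beta^3F}\le e^{2\beta^6k}$. Fact 2 then gives $\mathbb E_q\beta^3F\ge-3\beta^6k$, and

$$\log\mathcal Z\ge\mathbb E_qH-\mathrm{KL}(q\|u)\ge\beta^5k/2-4\beta^6k .$$

It follows that

$$v\{\Psi\le k/4\}\le e^{\beta^5k/4}\,\mathbb E_ue^{\beta^3F}/\mathcal Z\le e^{-\beta^5k/4+6\beta^6k}.$$

Fact 1 and (5) also give

$$v\{\Xi-\Psi/4\le-k/32\}\le e^{6\beta^3k-k/512}.$$

Both bounds are below $10^{-3}$ for large $k$. Outside these two sets, $\Xi_s\ge k/32$. So the right side of (6) is at most $2(e^{-200/32}+2\cdot10^{-3})<1/100$. ∎

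**Lemma 3 (A small sum has a flat summand).** Let $Z_1,\dots,Z_J$ be independent symmetric random vectors in $\mathbb R^{m^2}$ with

$$\Pr\Big\{\Big\|\sum_jZ_j\Big\|>c_2\sqrt Jk^2\Big\}\le\frac1{16}.$$

Then there are an index $j$ and a set $A$ of $m$ coordinates such that the restriction $Z_j|_A$ is flat with probability at least $3/4$.

*Proof.* Suppose not. Put $x=c_2\sqrt Jk^2$ and $\lambda=1/(\sqrt Jk)$. Let $Z'_j=Z_j\mathbf 1\{\|Z_j\|\le x\}$, with partial sums $W'_j$. Let $\tau$ be the first $j$ with $\|W'_j\|>x$, or $\infty$ if there is none. Fact 3 gives $\Pr\{Z_j'\ne Z_j\}\le1/8$ and $\Pr\{\tau=\infty\}\ge3/4$. Define

$$\Theta_j=\log\Big(m^{-2}\sum_te^{\lambda W'_j(t)}\Big).$$

Then $\Theta_0=0$ and $\Theta_{\tau\wedge J}\le2\lambda x=2c_2k$.

Condition on $Z_1,\dots,Z_{j-1}$, on the event $\tau\ge j$. The probability weights $q_t\propto e^{\lambda W'_{j-1}(t)}$ satisfy $q_t\le e^{2c_2k}/m^2\le1/m$. The extreme points of the set of such weights are the uniform laws on sets $A$ of size $m$, so $q$ is a mixture of these laws. By concavity of the logarithm,

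$$\Theta_j-\Theta_{j-1}=\log\sum_tq_te^{\lambda Z'_j(t)}\ge\mathbb E_A\Lambda_\lambda(Z'_j|_A)+\lambda\sum_tq_tZ'_j(t).$$

The last term has conditional mean zero by symmetry. For each $A$, with probability at least $1/4-1/8$, we have $Z'_j=Z_j$ and $Z_j|_A$ is not flat. So the conditional mean of the increment is at least $c_1\lambda^2k^3/8=c_1k/(8J)$. Summing over $j$ gives

$$2c_2k\ge\mathbb E\Theta_{\tau\wedge J}\ge\tfrac34\cdot\tfrac18c_1k,$$

which contradicts $c_2=c_1/24$. ∎

We now construct the hard inputs. Fix an $\epsilon$-private $(\alpha,\delta)$-accurate protocol and positive integers $N,\rho$. Put $Q=\lceil\log(2MN/\delta)\rceil$, and assume $2Q\rho N\le n$.

Draw independent integers $X_{i,s}$, for $i\in[M]$ and $s\in[N]$, with $\Pr\{X_{i,s}=x\}\propto e^{-|x|}$. The stream of agent $i$ consists of $N$ blocks of length $2Q\rho$, followed by zeros. Block $s$ starts with $\rho(Q+X^\circ_{i,s})$ ones and is otherwise zero, where $X^\circ$ denotes $X$ clipped to $[-Q,Q]$. Run the protocol. Given $\Pi$, let $X'$ be an independent draw from the conditional law of $X$. For $t\in[N]$, put

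$$Z_i(t)=\sum_{s\le t}(X_{i,s}-X'_{i,s}),\qquad W=\sum_iZ_i .$$

Given a transcript, call an array $x$ *good* if all $|x_{i,s}|<Q$ and the estimates are within $\alpha$ of the running sums of its streams.

**Lemma 4 (Hard inputs).** There is a set of *typical* transcripts, of probability at least $1/2$, such that conditionally on each of them:

i) $X$ is good with probability at least $1-4\delta$, and $\Pr\{\|W\|>2\alpha/\rho\}\le8\delta$;

ii) $Z_1,\dots,Z_M$ are independent and symmetric;

iii) raising one coordinate of $x$ by 1 multiplies $\Pr\{X=x,X'=x'\}$ by at least $e^{-1-\epsilon\rho}$.

*Proof.* Since $\Pr\{|X_{i,s}|\ge Q\}\le2e^{-Q}$, the array $X$ fails to be good with probability at most $2\delta$. By Markov's inequality, the conditional failure probability is at most $4\delta$ on a set of transcripts of probability at least $1/2$. If $X$ and $X'$ are both good, then $\rho\|W\|\le2\alpha$. This proves i).

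By Fact 4, the conditional law of $X$ is a product over agents, which gives ii). Raising one coordinate changes the prior by a factor of at most $e$ and alters at most $\rho$ rewards. Fact 4 then gives iii). ∎

### C. Proof of Theorem 2

The upper bound follows from Lemma 1 and Theorem 1.

For the lower bound, apply Lemma 4 with $N=2m^2$ and $\rho=\lfloor1/\epsilon\rfloor$. The streams fit, because $Q\le2\epsilon n^{0.9}$ and $N\le n^{0.1}/4$. Condition on a typical transcript and put $x=2\alpha/\rho\le4\epsilon\alpha$. Then

$$\Pr\{\|W\|>x\}\le8\delta<1/16 .\tag{7}$$

*Every group of agents has a large error.* Fix an agent $i$ and a set $A$ of $m$ times. Let $f$ be the probability mass function of $Z_i|_A$. Raising $X_{i,t}$ at the $s$-th element $t$ of $A$ adds $\chi_s$ to this vector. So Lemma 4 iii) gives $f(z-\chi_s)\le e^2f(z)$. By Lemma 2,

$$\Pr\{Z_i|_A\text{ is flat}\}=\sum_z\ \sum_{s:\ z-\chi_s\text{ is flat}}f(z-\chi_s)v_s(z-\chi_s)\le\frac{e^2}{100}<\frac34 .$$

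Lemma 3 now shows that, for every nonempty set $\mathcal J$ of agents and every set $\mathcal T$ of $m^2$ times,

$$\Pr\Big\{\max_{t\in\mathcal T}\Big|\sum_{i\in\mathcal J}Z_i(t)\Big|>c_2\sqrt{|\mathcal J|}\,k^2\Big\}>\frac1{16}.\tag{8}$$

Taking all agents and comparing with (7) gives

$$x\ge c_2\sqrt Mk^2.\tag{9}$$

*Several groups can err together.* Let

$$G=\min\left\{M,\ \left\lfloor\frac{\log(1/(17\delta))}{\log(32m^2)}\right\rfloor\right\},$$

and suppose $G\ge1$. Partition the agents into $G$ groups, each of size at least $M/(2G)$. Call a time $t$ *strong* for a group $\mathcal J$ if

$$\Pr\Big\{\sum_{i\in\mathcal J}Z_i(t)>c_2\sqrt{|\mathcal J|}\,k^2\Big\}\ge\frac1{32m^2}.$$

By (8), symmetry and a union bound, each group has fewer than $m^2$ times that are not strong. There are $2m^2$ times, so some $t$ is strong for at least $G/2$ groups. The sum over the remaining groups is nonnegative at $t$ with probability at least $1/2$. By independence,

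$$\Pr\Big\{W(t)>\frac G2\,c_2\sqrt{\frac M{2G}}\,k^2\Big\}\ge\tfrac12(32m^2)^{-G}>8\delta .$$

Hence $x\ge c_2\sqrt{MG/8}\,k^2$. Combining this with (9), which covers $G=0$, and using $k=\Theta(\log n)$, we obtain

$$x\ge c\sqrt{M\min\{M,\ \log(n/\delta)/\log n\}}\ \log^2n .\tag{10}$$

*The last term.* Symmetry and Lemma 4 iii) give $\Pr\{W(1)\ge j\}\ge e^{-2j}/2$ for every integer $j\ge0$. Taking $j=\lfloor x\rfloor+1$ and using (7) gives $x\ge\frac12\log(1/\delta)-3$. By (9), $x\ge3$ for large $n$, so $x\ge\frac14\log(1/\delta)$. Together with (10) and $\alpha\ge x/(4\epsilon)$, this proves the theorem. ∎

### D. Proof of Theorem 3

i) Since $\log(400n)\le7h$, (1) gives $\alpha_\eta(M,n,1/200)\le18\sqrt Mh^2/(\eta\epsilon)$. Choose $\eta=18\sqrt Mh^2/(\epsilon B)\le1/4$. For every $\delta$, the first term of (1) is then at most $8Mh^2/(\eta\epsilon)\le\sqrt MB$. Apply Lemma 1 with $\delta=e^{-(1-2\eta)\epsilon w}$.

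ii) Put

$$\rho=\left\lceil\frac{2B}{c_2\sqrt Mk^2}\right\rceil,\qquad R=\lfloor w/\rho\rfloor .$$

Then $\rho\le CB/(\sqrt M\log^2n)\le B$. It suffices to find an input with

$$\Pr\{\mathrm{err}\ge w-2B\}\ge\tfrac1{17}e^{-(\epsilon-1/\rho)w}.\tag{11}$$

If $R=0$, the left side is 1 and (11) holds. Otherwise apply Lemma 4 with $\alpha=B$, $\delta=1/200$ and $N=2Rm^2$. The streams fit, because $Q=O(\log n)$ and $2Q\rho N\le4Qwm^2\le Qn^{0.9}$. Condition on a typical transcript.

*Finding flat windows.* Split $[N]$ into $2R$ consecutive windows of length $m^2$. By Lemma 4 and the choice of $\rho$, Lemma 3 applies in each window $g$. It gives an agent $i_g$ and a set $A_g$ of $m$ times in that window such that $Z_{i_g}|_{A_g}$ is flat with probability at least $3/4$.

By Markov's inequality, at least $R$ of these vectors are flat with probability at least $1/2$. With probability at least $1/2-4\delta\ge1/3$, this holds and $X$ is good. There are at most $4^R$ sets of $R$ windows. So for one such set $\mathcal G$, the event

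$$\mathcal E=\{X\text{ is good, and }Z_{i_g}|_{A_g}\text{ is flat for all }g\in\mathcal G\}$$

has probability at least $4^{-R}/3$.

*Moving this probability into the tail.* Given $(x,x')\in\mathcal E$, independently choose a time $t_g\in A_g$ for each $g\in\mathcal G$, with law $v(Z_{i_g}|_{A_g})$. Raise each $x_{i_g,t_g}$ by 1 to obtain $\tilde x$. Write $V(x,x';\tilde x)$ for the probability of obtaining $\tilde x$. This move has three properties.

1. No coordinate is raised twice, so $\tilde x$ is not clipped. Its total reward exceeds that of $x$ by $\rho R$. The transcript therefore has error at least $\rho R-B$ on $\tilde x$.
2. By Lemma 4 iii), the probability of $(x,x')$ is at most $e^{(1+\epsilon\rho)R}$ times that of $(\tilde x,x')$.
3. For fixed $(\tilde x,x')$, we have $\sum_{x:(x,x')\in\mathcal E}V(x,x';\tilde x)\le100^{-R}$.

To check the third, let $\tilde z^g$ be the value of $Z_{i_g}|_{A_g}$ at $(\tilde x,x')$. A source $x$ is determined by the positions $s_g$ of the times $t_g$ in $A_g$. Changes in other windows shift $Z_{i_g}|_{A_g}$ only by a constant. So the source's vector in window $g$ is $\tilde z^g-\chi_{s_g}$ up to a constant, and it must be flat. The sum is therefore at most a product of $R$ sums of the form (4).

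The three properties give

$$\tfrac13\,4^{-R}\le\Pr(\mathcal E)\le e^{(1+\epsilon\rho)R}\,100^{-R}\,\Pr\{\mathrm{err}\ge\rho R-B\}.$$

Typical transcripts have probability at least $1/2$. Also $25/e>e$, $R\ge w/\rho-1$ and $w-B\le\rho R\le w$. Removing the conditioning, we get

$$\Pr\{\mathrm{err}\ge w-2B\}\ge\frac16\Big(\frac{25}e\Big)^Re^{-\epsilon\rho R}\ge\frac1{6e}\,e^{-(\epsilon-1/\rho)w}.$$

The left side is an average over inputs, and $6e<17$. So some input satisfies (11). ∎

### E. Proof of Theorem 5

Draw the successive rewards and the counter noise of every agent and arm in advance. Let $\hat y_j(n)$ be the private total of arm $j$ after $n$ slots on it. By Hoeffding's inequality and Lemma 1,

$$\Pr\{|\hat y_j(n)/(Mn)-\mu_j|>\omega(n)\}\le3T^{-2}.$$

Fix $j$ with $\Delta_j>0$. With probability at least $1-6/T$, no such deviation occurs for arms 1 and $j$ at any $n\le T$. The complementary event contributes at most $6M\Delta_j$ to the regret of arm $j$.

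Suppose no deviation occurs and arm $j$ is selected when $n_j=n\ge1$. With $h=\lfloor\log_2n\rfloor+1$,

$$\frac{\Delta_j}2\le\omega(n)\le\sqrt{\frac{\log T}{Mn}}+\frac{4\log T}{\epsilon Mn}+\frac{32h^2}{\epsilon n}.$$

One of the three terms is at least $\Delta_j/6$. Accordingly,

$$Mn\Delta_j\le\frac{36\log T}{\Delta_j},\qquad\text{or}\qquad Mn\Delta_j\le\frac{24\log T}{\epsilon},\qquad\text{or}\qquad n\le\frac{192h^2}{\epsilon\Delta_j}.$$

In the last case, $2^{h-1}\le n$ forces $h\le C\log(2/(\epsilon\Delta_j))$. Hence $Mn\Delta_j\le CM\epsilon^{-1}\log^2(2/(\epsilon\Delta_j))$.

Apply these bounds to the last selection of arm $j$. That selection and the complementary event together add at most $7M\Delta_j$, which is absorbed in the third term. Summing over $j$ proves the theorem. ∎
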